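\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}

\begin{document}
\begin{center}
\Large\textbf{Adaptive Bayesian mode and maximum estimation in two or more stages, and the exact price of adaptation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider estimation of the mode and maximum of a regression function of unknown anisotropic smoothness when the data are collected in a fixed number $K$ of stages. Yoo and Ghosal showed that a two-stage posterior attains the fully sequential rates if the smoothness is known and exceeds a threshold, and they left adaptation open. We construct a Bayesian procedure that needs neither condition. For every $K$ and all smoothness levels above $2$, up to an arbitrary known bound, it attains the $K$-stage minimax rates within logarithmic factors. Above the threshold the results are exact. If $\beta$ is the smallest smoothness level, the two-stage posterior of the mode contracts at the rate $(\log n\,\log\log n/n)^{(\beta-1)/(2\beta)}$, and with $K$ stages $\log\log n$ is replaced by the $K$-fold iterated logarithm. No $K$-stage procedure is faster on a set of smoothness vectors of positive measure. Thus every additional stage improves the adaptive rate. The maximum is estimated at the rate $n^{-1/2}$, and its credible intervals have exact asymptotic coverage.
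\end{abstract}

\section{Introduction}
Suppose that an experimenter selects points $X_i\in[0,1]^d$ and records
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent $\mathrm N(0,\sigma^2)$ errors of unknown variance. The targets are the mode $\mu$ of $f$ and the maximum $M=f(\mu)$. The points are selected in $K$ batches, or stages, and each batch may depend on the responses in the earlier ones.

For known isotropic smoothness $\alpha>2$ and a nondegenerate maximum, much is understood. With one stage, the minimax rates are $n^{-(\alpha-1)/(2\alpha+d)}$ for $\mu$ and $n^{-\alpha/(2\alpha+d)}$ for $M$ \cite{Ts,AGT}. Fully sequential sampling gives $n^{-(\alpha-1)/(2\alpha)}$ for $\mu$ \cite{Chen,PT} and an asymptotically normal estimator of $M$ with rate $n^{-1/2}$ \cite{MP}. Belitser, Ghosal and van Zanten \cite{BGZ} reached the sequential rates in two stages when $\alpha>1+\sqrt{1+d/2}$, and in finitely many stages otherwise. They also observed that, given enough stages, $M$ can be estimated without knowing $\alpha$. Their estimator of $\mu$ is not adaptive. Recently, Zhang et al.\ \cite{Zh} and Loginov et al.\ \cite{Lo} found the sharp dependence of the sequential risk on $d$, again for known isotropic smoothness. The latter paper also shows that the number of stages must grow like $\log d$.

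The Bayesian theory is due to Yoo and Ghosal \cite{YG}, who allowed a different smoothness $\alpha_k$ in each direction. Write $\beta=\min_k\alpha_k$. Their Theorem 5.2 gives the two-stage contraction rates $n^{-(\beta-1)/(2\beta)}$ and $n^{-1/2}$ when the $\alpha_k$ are known and $\beta>1+\sqrt{1+d/2}$. They posed adaptation as an open problem and suggested that it might require more than two stages. Adaptive single-stage results exist, for example for the mode of a density \cite{Kl} and for anisotropic regression in the supremum norm \cite{YRR}. They do not address the main difficulty here, which is that the optimal design itself depends on the smoothness.

We solve this problem with one procedure, which uses only an upper bound on the $\alpha_k$. For two stages the conclusions are as follows.
\begin{enumerate}
\item Suppose that $2(\beta-2)>\sum_k1/\alpha_k$, which holds whenever $\beta>1+\sqrt{1+d/2}$. Then the posterior of $\mu$ contracts at the rate $(\log n\log\log n/n)^{(\beta-1)/(2\beta)}$. Both logarithmic factors are necessary for adaptation.
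\item Under the same condition, the posterior of $M$ satisfies a Bernstein--von Mises theorem at the rate $n^{-1/2}$.
\item For all other smoothness vectors with $\beta>2$, the procedure attains the two-stage minimax rates up to logarithms. Strictly below the threshold these rates are faster, by a power of $n$, than those obtained in \cite{YG} with known smoothness.
\end{enumerate}
We prove all three statements for general $K$. In the first case the price of adaptation is $\log n$ times the $K$-fold iterated logarithm of $n$. So two stages suffice to adapt up to logarithms, but no fixed number of stages is as good as one more.

Several ingredients are borrowed. We use the interpolating wavelets of \cite{DD,Do} in full tensor-product form, as proposed for anisotropic problems in \cite{NS}. The thresholding behavior of spike-and-slab posteriors is familiar from \cite{GF,HRS,YRR}. Estimated wavelet coefficients were used to steer a design by Bull \cite{Bu}. Iterated logarithms arise from round-by-round elimination in the coin-tossing problem of Agarwal et al.\ \cite{AAAK}, and we apply that idea to resolution levels. Stagewise changes of measure are standard for batched bandits \cite{PRCS}. The main new devices are the design density \eqref{density}, which serves all smoothness vectors at once, and a recentering of the basis that reduces the final error to that of $O(\log n)$ coefficients.

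Section \ref{sec:not} fixes notation and assumptions, and Section \ref{sec:prior} describes the prior and posterior. The sampling plan and main results are in Section \ref{sec:main}, followed by a discussion in Section \ref{sec:conc}. Section \ref{sec:proofs} contains the proofs, and two auxiliary lemmas are proved in the Appendix.

\section{Notations and assumptions}\label{sec:not}
Put $L=L_1=\log n$ and $L_{i+1}=\log L_i$. Throughout, $n$ is sufficiently large. We write $A\lesssim B$ if $A\le CB$, and $A\preceq B$ if $A\le L^CB$, where $C$ may depend on the fixed parameters of the problem but not on $n$ or on the true function. The open Euclidean ball is $\cB(x,r)$, and $e_k$ is the $k$th unit vector. Partial derivatives are $D_k$ and $D^{\bm r}$, the Hessian is $\nabla^2$, and $\Phi$ is the standard normal distribution function.

Fix an integer $q\ge3$. For $\alpha\in(2,q]^d$ let $a_k=1/\alpha_k$ and $\beta=\min_k\alpha_k$. Let $\|f\|_\alpha$ be the smallest number that, for every $k$, bounds $\|D_k^if\|_\infty$ for all integers $0\le i<\alpha_k$ and also the H\"older constant of order $\alpha_k-\lceil\alpha_k\rceil+1$ of $D_k^{\lceil\alpha_k\rceil-1}f$ in the variable $x_k$. For integer $\alpha_k$ this is dominated by the norm used in \cite{YG}. No mixed derivatives are assumed, but $\|f\|_\alpha<\infty$ implies $f\in C^2((0,1)^d)$ by Lemma \ref{lem:basis}.

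The data follow \eqref{model} with $f=f_0$ and $\sigma=\sigma_0>0$. Given positive constants $R,\tau,\delta,\lambda_0$, let $\cF_\alpha$ be the class of $f_0$ such that:
\begin{enumerate}
\item $\|f_0\|_\alpha\le R$;
\item $f_0$ attains its maximum $M_0$ at a point $\mu_0$ with $\cB(\mu_0,2\tau)\subset[0,1]^d$, and $f_0\le M_0-\delta$ outside $\cB(\mu_0,\tau)$;
\item all eigenvalues of $\nabla^2f_0$ are at most $-\lambda_0$ on $\cB(\mu_0,\tau)$.
\end{enumerate}
Our procedure does not use $\alpha,R,\tau,\delta,\lambda_0$ or $\sigma_0$.

The rates are expressed through exponents $\gamma_t=\gamma_t(\alpha)$, defined by $\gamma_0=0$ and
\begin{equation}\label{rec}
2\gamma_t+\sum_{k=1}^d\big(a_k\gamma_t-(1-a_k)\gamma_{t-1}\big)_+=1 .
\end{equation}
Equivalently,
\[
\gamma_t=\min_{U\subset\{1,\dots,d\}}\frac{1+\gamma_{t-1}\sum_{k\in U}(1-a_k)}{2+\sum_{k\in U}a_k}.
\]
Thus $\gamma_1=1/(2+\sum_ka_k)$ and $\gamma_t\le1/2$. By induction, $\gamma_t$ is continuous in $\alpha$ and nondecreasing in $t$ and in each $\alpha_k$. By \eqref{rec},
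\begin{equation}\label{half}
\gamma_t=1/2\quad\Longleftrightarrow\quad 2(\beta-1)\gamma_{t-1}\ge1 .
\end{equation}
Letting $t\to\infty$ in \eqref{rec} and using $a_k<1/2$ gives $\gamma_t\to1/2$. Hence
\[
K_0=K_0(\alpha)=\min\{t:2(\beta-1)\gamma_t>1\}
\]
is finite. Note that $K_0=1$ if and only if $2(\beta-2)>\sum_ka_k$. For $K>K_0$ we put
\begin{equation}\label{rho}
\rho_n(\alpha)=\Big(\frac{L_1\,L_{K-K_0+1}}{n}\Big)^{(\beta-1)/(2\beta)} .
\end{equation}

\section{Interpolating wavelets, spike-and-slab prior and posterior}\label{sec:prior}
Let $\phi$ be a Deslauriers--Dubuc fundamental function of sufficiently high order \cite{DD,Do}. We use the following properties. It is even, $C^2$, and supported in $[-S,S]$ for an integer $S$. It satisfies $\phi(0)=1$, $\phi(l)=0$ for integers $l\neq0$, and $\phi(x)=\sum_l\phi(l/2)\phi(2x-l)$. Finally, $\sum_lP(l)\phi(x-l)=P(x)$ for polynomials $P$ of degree less than $q$.

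Let $h_j=2^{-j}/L$ and $\cX=[3S/L,1-3S/L]^d$, and take a center $c\in\cX$. An index is a pair $I=(\bm j,\bm l)\in\mathbb N_0^d\times\mathbb Z^d$ with $l_k$ odd whenever $j_k\ge1$. We call $\bm j$ its level. Its node, basis function and box are
\[
z_I=(c_k+l_kh_{j_k})_{k\le d},\qquad
\psi_I(x)=\prod_k\phi\Big(\frac{x_k-z_{I,k}}{h_{j_k}}\Big),\qquad
Q_I=z_I+(S+1)\prod_k[-h_{j_k},h_{j_k}].
\]
We keep only the indices for which $z_I+S\prod_k[-h_{j_k},h_{j_k}]$ meets $\cX$. At each level, a point lies in a bounded number of boxes. Define
\[
\Delta_{k,h}f(z)=f(z)-\sum_{u\text{ odd}}\phi(u/2)f(z+uhe_k),\qquad
\theta_I(f)=\Big(\prod_{k:j_k\ge1}\Delta_{k,h_{j_k}}\Big)f(z_I).
\]
Then $f_0=\sum_I\theta_I(f_0)\psi_I$ on $\cX$ by Lemma \ref{lem:basis}. Each $\theta_I(f)$ is a linear combination of a bounded number of values of $f$ in $[0,1]^d$, with a weight vector $w_I$ satisfying $1\le\|w_I\|\lesssim1$.

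Let $J=\lceil\log_2n\rceil$. Two kinds of indices play a special role. The root $I_0=(\bm0,\bm0)$ has $\theta_{I_0}(f)=f(c)$. An index is \emph{axial} if, for one $k$, we have $1\le j_k\le J$ and $|l_k|\le S$, while $j_i=l_i=0$ for $i\ne k$. We then write $h_I=h_{j_k}$. The set $\cA$ of axial indices does not depend on $c$ and has $O(L)$ elements.

A stage is specified by $c$ and by integers $n_I\ge0$. For each $I$ we take $n_I$ fresh observations at every point that enters $\theta_I(f)$, and apply the weights $w_I$ to their averages. This gives independent contrasts
\[
Z_I\sim\mathrm N\big(\theta_I(f),\sigma^2\|w_I\|^2/n_I\big),\qquad n_I\ge1 .
\]
In empirical Bayes fashion, we replace $\sigma^2$ by the sample variance $\hat\sigma^2$ of the observations taken for the root. Put $s_I^2=\hat\sigma^2\|w_I\|^2/n_I$, with $s_I=\infty$ if $n_I=0$. Let $u_I=L_2$ for $I\in\cA$ and $u_I=L$ otherwise.

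The prior is $f=\sum_I\theta_I\psi_I$ with independent coefficients. If $n_I=0$, then $\theta_I=0$. The root coefficient is $\mathrm N(0,ns_{I_0}^2)$. Every other coefficient is either drawn from the slab $\mathrm N(0,ns_I^2)$ or equal to zero, with odds $\sqrt{n+1}\,e^{-10u_I}$ in favor of the slab. We condition on the contrasts. Under the posterior the coefficients remain independent, and the odds and the slab become
\begin{equation}\label{post}
\exp\Big\{\frac{n}{n+1}\frac{Z_I^2}{2s_I^2}-10u_I\Big\}
\qquad\text{and}\qquad
\mathrm N\Big(\frac{nZ_I}{n+1},\frac{ns_I^2}{n+1}\Big).
\end{equation}
The posterior of $(\mu,M)$ is induced by maximizing $f$ over $\cX$, with ties broken lexicographically.

\section{Multi-stage Bayesian estimation and adaptive rates of contraction}\label{sec:main}
\subsection{The sampling plan}
Fix $K\ge2$ and choose $p=p_n\in[L^{-1/2},1/2]$; the default is $p=1/2$. Put $v_t=L_{K-t+2}$, so that $v_K=L_2$ and $v_t=\log v_{t+1}$. Stage $t$ takes three inputs: a center $c_t$, a probability measure $\nu_t$ on $\cX$, and a shortlist $\cS_t\subset\cA$ with at most $L/v_t$ elements. Initially, $c_1$ is the center of the cube, $\nu_1$ is uniform and $\cS_1=\emptyset$. With a small constant $\kappa>0$, the allocation in stage $t$ is
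\[
n_I=\begin{cases}
n_0:=\lfloor(1-p)n\rfloor,& I=I_0,\ t=K,\\
\lfloor\kappa pnv_t/L\rfloor,& I\in\cS_t,\\
\lfloor\kappa pn/L\rfloor,& I\in\cA\setminus\cS_t,\ \text{ or } I=I_0,\ t<K,\\
\lfloor n\nu_t(Q_I)/L^{d+1}\rfloor,&\text{all other $I$ with }\|\bm j\|_\infty\le J,
\end{cases}
\]
and $n_I=0$ if $\|\bm j\|_\infty>J$. The total number of observations is at most $(1-p)n+O(\kappa pn)+O(n/L)$. We fix $\kappa=\kappa(d,S,K)$ so that this is at most $n$. Note that
\begin{equation}\label{alloc}
n_I\ge\lfloor n\nu_t(Q_I)/L^{d+1}\rfloor\qquad\text{whenever }\|\bm j\|_\infty\le J .
\end{equation}

After stage $t$, draw one function $f_t$ from the posterior of that stage. Let $\mu_t$ be its mode and $M_t$ its maximum. If $t<K$, update the inputs as follows.
\begin{enumerate}
\item Set $c_{t+1}=\mu_t$.
\item Let $\nu_{t+1}$ be the average of $\nu_1$ and the probability measure on $\cX\cap\cB(\mu_t,1/L)$ with density proportional to
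\begin{equation}\label{density}
\prod_{k=1}^d\frac1{|D_kf_t(x)|+1/n}.
\end{equation}
\item Call $I\in\cA$ \emph{flagged} if $|Z_I|>4s_I\sqrt{v_t}$. Let $\cS_{t+1}$ consist of the $\lfloor L/v_{t+1}\rfloor$ flagged indices with the smallest $h_I$, or of all flagged indices if there are fewer.
\end{enumerate}
We write $\Pi(\cdot\mid\bm Y)$ for the posterior of stage $K$. The symbol $\bm Y$ and the expectation $\mathrm E_0$ include the intermediate draws $f_1,\dots,f_{K-1}$.

\subsection{Posterior contraction rates and credible intervals}
\begin{theorem}\label{th:main}
For every $\alpha\in(2,q]^d$ the following hold uniformly over $f_0\in\cF_\alpha$.
\begin{enumerate}
\item[(a)] For some constant $C$,
\[
\mathrm E_0\Pi\big(\|\mu-\mu_0\|>L^Cn^{-\gamma_K(\beta-1)/\beta}\ \text{ or }\ |M-M_0|>L^Cn^{-\gamma_K}\bigm|\bm Y\big)\to0 .
\]
\item[(b)] If $K>K_0(\alpha)$, then for every $m_n\to\infty$,
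\[
\mathrm E_0\Pi\big(\|\mu-\mu_0\|>m_n\,p^{-(\beta-1)/(2\beta)}\rho_n(\alpha)\bigm|\bm Y\big)\to0 .
\]
\item[(c)] If $K>K_0(\alpha)$ and $\widehat M$ is the posterior median of $M$, then $\sqrt{n_0}(\widehat M-M_0)$ converges in distribution to $\mathrm N(0,\sigma_0^2)$ and
\[
\mathrm E_0\sup_x\big|\Pi\big(\sqrt{n_0}(M-\widehat M)\le\sigma_0x\bigm|\bm Y\big)-\Phi(x)\big|\to0 .
\]
The coverage of an equal-tailed credible interval for $M$ tends to its credibility level.
\end{enumerate}
\end{theorem}

With $p=1/2$, the rates in (b) and (c) are $\rho_n(\alpha)$ and $n^{-1/2}$. If $p\to0$, however slowly, the asymptotic variance in (c) is $\sigma_0^2/n$. This is the variance obtained by an oracle who takes all $n$ observations at $\mu_0$.

\subsection{Lower bounds}
A \emph{$K$-stage procedure} takes at most $n$ observations in $K$ batches and returns $(\hat\mu,\hat M)$. The size and points of each batch are measurable functions of the earlier batches and of an independent random seed, which the estimators may also use. A draw from a posterior is such an estimator, so the next theorem also bounds contraction rates. Its conditions on the constants ensure that $\cF_\alpha$ contains all small smooth perturbations of a paraboloid.

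\begin{theorem}\label{th:lower}
Let $\tau\le1/8$, $\delta\le\lambda_0\tau^2/2$ and $R\ge(d+2)\lambda_0$. Consider any sequence of $K$-stage procedures.
\begin{enumerate}
\item[(a)] For every $\alpha\in(2,q]^d$ there is $c>0$ such that, for all large $n$,
\[
\sup_{f_0\in\cF_\alpha}P_0\big(\|\hat\mu-\mu_0\|>cn^{-\gamma_K(\beta-1)/\beta}\big)\ge\tfrac12,\qquad
\sup_{f_0\in\cF_\alpha}P_0\big(|\hat M-M_0|>cn^{-\gamma_K}\big)\ge\tfrac12 .
\]
\item[(b)] For Lebesgue-almost every $\alpha\in(2,q]^d$ with $K_0(\alpha)<K$ there is $c>0$ such that
\[
\limsup_{n\to\infty}\sup_{f_0\in\cF_\alpha}P_0\big(\|\hat\mu-\mu_0\|>c\rho_n(\alpha)\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

An exceptional set in (b) is unavoidable, because a procedure may be tuned to one value of $\beta$. Remark \ref{rem:known} shows that such tuning removes the logarithms from Theorem \ref{th:main}(b). This recovers the rates of \cite{YG} from knowledge of $\beta$ alone. By \eqref{half} and part (a), the rate $n^{-1/2}$ for $M$ is impossible when $2(\beta-1)\gamma_{K-1}<1$. The condition in Theorem \ref{th:main}(c) is therefore sharp, apart from the case of equality.

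\begin{remark}
Let $K=2$ and $2(\beta-2)<\sum_ka_k$. Up to slowly varying factors, the best rates given by \cite[Theorem 5.2]{YG} are those of Theorem \ref{th:main}(a) with $(\beta-1)\gamma_1$ in place of $\gamma_2$. At that value the left side of \eqref{rec} equals $2(\beta-1)\gamma_1<1$, so $\gamma_2$ is strictly larger. For instance, take six directions of smoothness $3$ and four of smoothness $4$. The rate for $\mu$ improves from $n^{-4/15}$ to $n^{-3/10}$, and the rate for $M$ from $n^{-2/5}$ to $n^{-9/20}$.
\end{remark}

\section{Conclusion and future works}\label{sec:conc}
The stages serve two purposes. The first $K_0(\alpha)$ of them locate the mode to within the optimal sequential bandwidth. The remaining ones search for that bandwidth among order $\log n$ candidates. Spreading the sample over the candidates costs the factor $\log n$, and ruling out false alarms costs the iterated logarithm. The procedure need not know when the first phase ends.

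We have not determined the exact logarithmic factors when $K\le K_0(\alpha)$. The results are asymptotic, and the constants in the sampling plan were chosen for ease of proof rather than for practical use. Our posterior conditions on the contrasts of the last stage and uses a plug-in variance. It would be interesting to obtain the same rates from a hierarchical posterior given all the raw data.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{th:main}}
We work under the joint law $\mathbb P$ of the data and of $f_1,\dots,f_K$, so that $\mathrm E_0\Pi(f\in\cdot\mid\bm Y)=\mathbb P(f_K\in\cdot)$. All bounds are uniform over $\cF_\alpha$. For stage $t$, let $\theta_{t,I}$ and $\theta^0_{t,I}$ be the coefficients of $f_t$ and $f_0$ in the basis centered at $c_t$. When $n_I\ge1$, put
\[
\zeta_{t,I}=\sqrt{n_I}\,(Z_I-\theta^0_{t,I})/(\sigma_0\|w_I\|).
\]
Given the earlier stages, this variable is standard normal. We drop $t$ when it is clear. Let $\cR(\gamma)=\prod_k[-n^{-a_k\gamma},n^{-a_k\gamma}]$.

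\begin{lemma}\label{lem:coef}
There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ on which, at every stage, $2/3\le\hat\sigma/\sigma_0\le2$ and
\[
|\theta_I-\theta_I^0|\le8s_I\sqrt{u_I}\ \text{ for all }I,\qquad
|\theta_I-\theta_I^0|\le8|\theta_I^0|\ \text{ for all }I\ne I_0 .
\]
\end{lemma}
\begin{proof}
The claim on $\hat\sigma$ holds because $n_{I_0}\to\infty$. Indices with $n_I=0$ are trivial. Over the others, $\sum_Ie^{-2u_I}\le n^{-1}+|\cA|L^{-2}\to0$. We may therefore discard, for each $I$, events of conditional probability $O(e^{-2u_I})$.

Write $b=s_I\sqrt{u_I}$. We may assume $|\zeta_I|\le2\sqrt{u_I}$, whence $|Z_I-\theta_I^0|\le3b$. We may also assume that a draw from the slab in \eqref{post} is within $2b$ of its mean. Since $|\theta^0_I|\lesssim1$ and $b\gtrsim n^{-1/2}$, such a draw is within $5b+|\theta^0_I|/(n+1)\le6b$ of $\theta_I^0$. This settles the root.

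For $I\neq I_0$ there are three cases. If $|\theta_I^0|\le b$, then $|Z_I|\le4b$ and the odds in \eqref{post} are at most $e^{-2u_I}$, so we may assume $\theta_I=0$. If $|\theta_I^0|\ge8b$, then $|Z_I|\ge5b$ and the odds are at least $e^{2u_I}$, so we may assume that $\theta_I$ comes from the slab. In the remaining case both outcomes satisfy both bounds.
\end{proof}

\begin{lemma}\label{lem:point}
Fix $\gamma\in(0,1/2]$. On $\mathcal E$, if $x\in\cX$ and $\nu_t(x+\cR(\gamma))\succeq n^{2\gamma-1}$, then
\[
|D^{\bm r}(f_t-f_0)(x)|\preceq n^{-\gamma(1-a\cdot\bm r)},\qquad|\bm r|\le2 .
\]
\end{lemma}
\begin{proof}
Let $b_{\bm j}=\min_kh_{j_k}^{\alpha_k}$. At level $\bm j$, a bounded number of the $\psi_I$ have $x$ in their support, and $|D^{\bm r}\psi_I|\lesssim b_{\bm j}^{-a\cdot\bm r}$. Note that $a\cdot\bm r\le2/\beta<1$.

If $b_{\bm j}\ge n^{-\gamma}$, which includes $\bm j=\bm0$, then $\|\bm j\|_\infty\le J$ and these indices satisfy $Q_I\supset x+\cR(\gamma)$. By \eqref{alloc}, $n_I\succeq n^{2\gamma}$, and Lemma \ref{lem:coef} gives $|\theta_I-\theta_I^0|\preceq n^{-\gamma}$. If $b_{\bm j}<n^{-\gamma}$, then $|\theta_I-\theta_I^0|\le8|\theta_I^0|\preceq b_{\bm j}$ by Lemma \ref{lem:basis}. In both cases the level contributes $\preceq\min(b_{\bm j},n^{-\gamma})^{1-a\cdot\bm r}$.

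There are $O(L^d)$ levels with $\|\bm j\|_\infty\le J$. The other levels together contribute $\preceq n^{-2(1-a\cdot\bm r)}$, because $b_{\bm j}\le4^{-\|\bm j\|_\infty}$.
\end{proof}

Since $\nu_t\ge\nu_1/2$, the lemma applies with $\gamma=\gamma_1$ at every $x\in\cX$. Hence $\|f_t-f_0\|_{C^2(\cX)}=o(1)$ on $\mathcal E$, and $\|f_t\|_{C^2(\cX)}\preceq1$ by Lemma \ref{lem:basis}. It follows that $\mu_t\in\cB(\mu_0,\tau)$ and that the eigenvalues of $\nabla^2f_t$ are at most $-\lambda_0/2$ on this ball. Strong concavity then gives
\begin{equation}\label{conc}
\|\mu_t-\mu_0\|\le\frac2{\lambda_0}\|\nabla f_t(\mu_0)\|,\qquad
0\le M_t-f_t(\mu_0)\le\frac1{\lambda_0}\|\nabla f_t(\mu_0)\|^2 .
\end{equation}
The next lemma shows that \eqref{density} puts enough mass near the true mode, whatever the smoothness and the orientation of the Hessian.

\begin{lemma}\label{lem:design}
On $\mathcal E$, for $t=1,\dots,K$, we have $\nu_t(\mu_0+\frac12\cR(\gamma_t))\succeq n^{2\gamma_t-1}$. Consequently,
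\begin{equation}\label{local}
|D^{\bm r}(f_t-f_0)(x)|\preceq n^{-\gamma_t(1-a\cdot\bm r)}\qquad\text{for }x\in\mu_0+\tfrac12\cR(\gamma_t),\ |\bm r|\le2,
\end{equation}
and $\|\mu_t-\mu_0\|\preceq n^{-\gamma_t(\beta-1)/\beta}$.
\end{lemma}
\begin{proof}
The consequences follow from Lemma \ref{lem:point}, \eqref{conc} and $\nabla f_0(\mu_0)=0$. The mass bound is clear for $t=1$. Let $t\ge2$ and assume the lemma for $t-1$. Put
\[
g=f_{t-1},\qquad H_k=n^{-a_k\gamma_t},\qquad E_k=n^{-(1-a_k)\gamma_{t-1}},
\]
so that $|D_kg(\mu_0)|\preceq E_k$.

On $\cB(\mu_{t-1},1/L)\subset\cB(\mu_0,\tau)$, the map $\nabla g$ is injective, its norm is $\preceq1$, and its Jacobian has modulus at least $(\lambda_0/2)^d$. The substitution $y=\nabla g(x)$ shows that the integral of $\prod_k(|D_kg|+1/n)^{-1}$ over this ball is $O(L^d)$. So on this ball $\nu_t$ has density $\succeq\prod_k(|D_kg|+1/n)^{-1}$.

Let $\omega=\max_k\min(H_k,E_k)$. For any $i,k$, we have $H_i\le H_k$ if $a_i\ge a_k$, and $E_i\le E_k$ otherwise. Therefore
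\begin{equation}\label{order}
\omega\le\max(H_k,E_k)\qquad\text{for every }k .
\end{equation}
Let $U=\{k:H_k<E_k\}$, and define a map $\Psi$ on $\cB(\mu_0,\omega/2)$ by
\[
\Psi_k(x)=x_k-\mu_{0,k}\quad(k\in U),\qquad \Psi_k(x)=D_kg(x)-D_kg(\mu_0)\quad(k\notin U).
\]
We claim that, for a large constant $C_1$, the range of $\Psi$ contains the box
\[
T=\{y:|y_k|\le L^{-C_1}\min(H_k,E_k),\ k\le d\}.
\]
Given $y\in T$, fix $x_k=\mu_{0,k}+y_k$ for $k\in U$. Maximize $g(x)-\sum_{k\notin U}(D_kg(\mu_0)+y_k)x_k$ in the remaining coordinates, over the closed ball of radius $\omega/4$ around $(\mu_{0,k})_{k\notin U}$. At the center of this ball the gradient has norm at most $L^{C-C_1}\omega$, with $C$ independent of $C_1$. By strong concavity the maximizer is within $4L^{C-C_1}\omega/\lambda_0<\omega/4$ of the center. It is thus a stationary point, which means $\Psi(x)=y$.

The Lipschitz constant of $\Psi$ is $\preceq1$, so the set $A=\Psi^{-1}(T)$ has volume $\succeq\prod_k\min(H_k,E_k)$. Let $x\in A$ and use \eqref{order}. For $k\in U$ we have $|x_k-\mu_{0,k}|\le H_k/2$ and $|D_kg(x)|\preceq E_k+\omega\le2E_k$. For $k\notin U$ we have $|x_k-\mu_{0,k}|\le\omega/2\le H_k/2$ and $|D_kg(x)|\preceq E_k$. Also $A\subset\cB(\mu_{t-1},1/L)$, because $\omega$ and $\|\mu_{t-1}-\mu_0\|$ are polynomially small. Since $E_k\ge1/n$, we conclude from \eqref{rec} that
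\[
\nu_t\big(\mu_0+\tfrac12\cR(\gamma_t)\big)\ge\nu_t(A)\succeq\prod_k\min(1,H_k/E_k)=n^{2\gamma_t-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (a)]
Combine Lemma \ref{lem:design} for $t=K$ with \eqref{conc}, and note that $2(\beta-1)/\beta>1$.
\end{proof}

From now on let $K\ge t_0:=K_0+1$. Then $\gamma_K=1/2$. By Lemma \ref{lem:design} and the definition of $K_0$, there is $\epsilon_*>0$ such that on $\mathcal E$,
\begin{equation}\label{center}
\|c_t-\mu_0\|\le n^{-1/(2\beta)-\epsilon_*},\qquad t_0\le t\le K .
\end{equation}
Put $g=f_K-f_0$. The segment from $c_K$ to $\mu_0$ lies in $\mu_0+\frac12\cR(1/2)$. Integrating \eqref{local} along it gives
\begin{equation}\label{shift}
|g(\mu_0)-g(c_K)|\preceq n^{-1/2-\epsilon_*},\qquad
\|\nabla g(\mu_0)-\nabla g(c_K)\|\preceq n^{-(\beta-1)/(2\beta)-\epsilon_*}.
\end{equation}

\begin{proof}[Proof of part (c)]
Every $\psi_I$ other than the root vanishes at $c_K$, so $g(c_K)=\theta_{I_0}-f_0(c_K)$. By \eqref{conc} and \eqref{local}, $0\le M_K-f_K(\mu_0)\preceq n^{-(\beta-1)/\beta}$. Together with \eqref{shift}, this yields
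\[
M_K-M_0=\theta_{I_0}-f_0(c_K)+o(n^{-1/2})\qquad\text{on }\mathcal E .
\]
By \eqref{post} and the consistency of $\hat\sigma$,
\[
\sqrt{n_0}(M_K-M_0)/\sigma_0=\zeta+\xi+o_{\mathbb P}(1),
\]
where $\zeta=\zeta_{K,I_0}$ is a standard normal function of $\bm Y$, and $\xi$ is standard normal and independent of $\bm Y$. By Markov's inequality, the posterior probability that the remainder exceeds any fixed positive number in modulus tends to zero in probability. Hence the posterior distribution function of $\sqrt{n_0}(M-M_0)/\sigma_0-\zeta$ converges uniformly to $\Phi$ in probability. The posterior $u$-quantile of $M$ is then $M_0+\sigma_0n_0^{-1/2}(\zeta+\Phi^{-1}(u)+o_{\mathbb P}(1))$ for each $u\in(0,1)$. All the assertions follow.
\end{proof}

\begin{proof}[Proof of part (b)]
Put $\eta=(Lv_{t_0}/(pn))^{1/2}$ and $h_*=\eta^{1/\beta}$. The claimed rate is $\eta/h_*$. By \eqref{conc} and \eqref{shift}, it suffices to show that $\nabla g(c_K)=O_{\mathbb P}(\eta/h_*)$.

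\emph{Step 1: reduction to axial indices.} The derivative $D_k\psi_I(c_K)$ vanishes unless $|l_k|\le S$ and $j_i=l_i=0$ for all $i\ne k$. The terms with $j_k=0$ contribute $\preceq n^{-1/2}$, as in the proof of Lemma \ref{lem:point}. Those with $j_k>J$ contribute $O(1/n)$ by Lemma \ref{lem:basis}. It remains to prove that
\begin{equation}\label{goal}
\sum_{I\in\cA}h_I^{-1}|\theta_{K,I}-\theta^0_{K,I}|=O_{\mathbb P}(\eta/h_*).
\end{equation}
There is a bounded number of axial indices for each value of $h_I$, and $|\theta^0_{t,I}|\lesssim h_I^\beta$. On $\mathcal E$, the allocation at stage $t$ gives, for $I\in\cA$,
\begin{equation}\label{thr}
\eta/\sqrt{L_2}\lesssim s_I\sqrt{v_t}\lesssim\eta\sqrt{L_2},
\qquad\text{and}\qquad s_I\sqrt{v_t}\lesssim\eta\ \text{ if }t=t_0\text{ or }I\in\cS_t .
\end{equation}
Recall that $u_I=v_K$ on $\cA$. By Lemma \ref{lem:coef}, the terms of \eqref{goal} with $h_I\le h_*$ sum to $O(h_*^{\beta-1})=O(\eta/h_*)$. Those with $h_I>Lh_*$ sum to $O(\eta\sqrt{L_2}/(Lh_*))$. We are left with the deterministic set $W=\{I\in\cA:h_*<h_I\le Lh_*\}$.

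\emph{Step 2: the shortlist has room for $W$.} Let $t<K$. If $h_I<h_*/L$, then $|\theta^0_{t,I}|\lesssim\eta/L^2$, so $|\theta^0_{t,I}|\le s_I\sqrt{v_t}$ on $\mathcal E$. Such an index can then be flagged only if $|\zeta_{t,I}|>2\sqrt{v_t}$. The expected number of axial indices with this last property is at most $2|\cA|e^{-2v_t}\lesssim L/v_{t+1}^2$. So, with probability tending to one, there are at most $L/(2v_{t+1})$ of them. Only $O(L_2)=o(L/v_{t+1})$ indices satisfy $h_*/L\le h_I\le Lh_*$. Since the shortlist favors small $h_I$, we may assume that every index of $W$ flagged at a stage $t<K$ belongs to $\cS_{t+1}$.

\emph{Step 3: moving the center has little effect.} Let $I\in W$, $h=h_I$ and $t\ge t_0$. Then $\theta^0_{t,I}=F(c_t)$, where $F(z)=\Delta_{k,h}f_0(z+l_khe_k)$ and $k$ is the direction of $I$. On $\cB(\mu_0,\tau)$ we have $|F|\lesssim h^\beta$, and $F$ is a bounded linear combination of translates of $f_0$. For $z\in\cB(\mu_0,\tau/2)$, the Taylor polynomial of degree $\lceil\alpha_i\rceil-1$ of $u\mapsto F(z+uhe_i)$ is therefore $O(h^\beta)$ on $[-1,1]$. By equivalence of norms on polynomials of bounded degree, so is its linear coefficient $hD_iF(z)$. With \eqref{center} we get
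\[
|\theta^0_{K,I}-\theta^0_{t,I}|\lesssim(Lh_*)^{\beta-1}n^{-1/(2\beta)-\epsilon_*}\preceq n^{-1/2-\epsilon_*},
\]
so this difference is $o(\eta)$.

\emph{Step 4: the error on $W$.} Let $I\in W$. Suppose first that $I$ is flagged at every stage $t$ with $t_0\le t<K$. Then $K=t_0$ or $I\in\cS_K$. By Lemma \ref{lem:coef} and \eqref{thr}, $|\theta_{K,I}-\theta^0_{K,I}|\lesssim\eta$.

Otherwise let $t\ge t_0$ be the first stage at which $I$ is not flagged. Then $t=t_0$ or $I\in\cS_t$, and $|Z_I|\le4s_I\sqrt{v_t}$ at that stage. By \eqref{thr}, $|\theta^0_{t,I}|\lesssim\eta(1+|\zeta_{t,I}|)$. Step 3 gives the same bound for $|\theta^0_{K,I}|$, and Lemma \ref{lem:coef} gives it for $|\theta_{K,I}-\theta^0_{K,I}|$.

So, with probability tending to one, the part of \eqref{goal} over $W$ is at most a constant times
\[
\eta\sum_{I\in W}h_I^{-1}\Big(1+\sum_{t<K}|\zeta_{t,I}|\Big).
\]
This variable has expectation $O(\eta/h_*)$, and Markov's inequality proves \eqref{goal}.
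\end{proof}

\begin{remark}\label{rem:known}
Suppose that $\beta$ is known and $K>K_0$. Take $p=1/2$ and $h_\circ=n^{-1/(2\beta)}$. In the last stage, give each axial index with $h_I\ge h_\circ$ a further $\lfloor\kappa nh_\circ/h_I\rfloor$ replications and remove its spike. This costs $O(\kappa n)$ observations, which is affordable after decreasing $\kappa$. These coefficients have errors $\preceq n^{-1/2}$, so they contribute $\preceq n^{-(1-|\bm r|/\beta)/2}$ to $D^{\bm r}(f_K-f_0)$ on $\cX$. Hence \eqref{conc}, \eqref{shift} and part (c) remain valid. Their contribution to the sum in \eqref{goal} is, in probability, of order $\sum_{h_I\ge h_\circ}h_I^{-1}(h_I/(nh_\circ))^{1/2}\lesssim n^{-1/2}/h_\circ$. The other axial indices contribute $O(h_\circ^{\beta-1})$. The rate for $\mu$ becomes $n^{-(\beta-1)/(2\beta)}$.
\end{remark}

\subsection{Proof of Theorem \ref{th:lower}}
By adding observations that are ignored, we may assume that each stage has exactly $n$ points. Fix a smooth function $0\le\chi\le1$ that is supported in $[-1,1]^d$ and equals $1$ on $[-1/2,1/2]^d$. Division of vectors is coordinatewise. For a fixed smooth, compactly supported $\Omega$, rescaling shows the following.
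\begin{equation}\label{bump}
\begin{gathered}
\text{If }0<\eta^{a_k}\le H_k\le1\text{ for all }k,\text{ then }x\mapsto\eta\,\Omega((x-y)/H)\text{ has }\|\cdot\|_\alpha\text{-norm}\\
\text{and second derivatives bounded by a constant depending only on }\Omega\text{ and }q.
\end{gathered}
\end{equation}

\emph{A nested family.} Let $\epsilon>0$ be small and $\epsilon_t=\epsilon^{(d+1)^t}$. The constants $C$ below do not depend on $\epsilon$. Let $\xi_0,\dots,\xi_K$ be independent and uniform on $[-1,1]^d$. Let $y_0$ be the center of the cube, $F_0(x)=-\lambda_0\|x-y_0\|^2$ and $H_t=(n^{-a_k\gamma_t})_{k\le d}$. Define $F_{t+1}=F_t+g_t$, where
\begin{align*}
y_{t+1,k}&=y_{t,k}+\epsilon_tn^{-(1-a_k)\gamma_t}\xi_{t,k},\\
g_t(x)&=2\lambda_0\,\chi\big((x-y_t)/H_t\big)\,(y_{t+1}-y_t)\cdot(x-y_t).
\end{align*}
With $z=(x-y_t)/H_t$, we have $g_t=2\lambda_0\epsilon_tn^{-\gamma_t}\chi(z)\,\xi_t\cdot z$. By \eqref{bump}, for small $\epsilon$ each $F_t$ has norm at most $R$ and Hessian eigenvalues at most $-\lambda_0$ on the whole cube.

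For $u<t$ we have $|y_{t,k}-y_{u,k}|\le2\epsilon H_{u,k}$, since $1-a_k>a_k$ and $\gamma_t$ is nondecreasing. So the cutoffs in $g_0,\dots,g_{t-1}$ equal $1$ on $y_t+\frac14\cR(\gamma_t)$, and
\begin{equation}\label{parab}
F_t(x)=F_t(y_t)-\lambda_0\|x-y_t\|^2\qquad\text{on }y_t+\tfrac14\cR(\gamma_t).
\end{equation}
Thus $F_t$ has mode $y_t$, and $F_t\in\cF_\alpha$ by the conditions on $\tau$ and $\delta$.

Consider an auxiliary law $\mathbb Q$ under which, for $t\le T$, the responses of stage $t$ have regression function $F_t$. Let $X$ be a design point of stage $t$, and let $t\le u\le T$. Under $\mathbb Q$, the pair $(X,y_{u-1})$ is independent of $\xi_{u-1}$. Hence, by \eqref{rec},
\begin{equation}\label{miss}
\mathbb Q\big(X\in y_u+\cR(\gamma_u)\big)\le\prod_k\min\Big(1,\frac{n^{-a_k\gamma_u}}{\epsilon_{u-1}n^{-(1-a_k)\gamma_{u-1}}}\Big)\le\epsilon_{u-1}^{-d}n^{2\gamma_u-1}.
\end{equation}
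Since $|g_u|\le C\epsilon_un^{-\gamma_u}$, it follows that
\begin{equation}\label{energy}
\mathrm E_{\mathbb Q}\,g_u(X)^2\le C\epsilon^2/n .
\end{equation}
We shall compare $\mathbb Q$ with a law $\mathbb P$ under which the $\xi_t$ have the same distribution but all stages use a single regression function. By the chain rule, the Kullback--Leibler divergence $\mathrm{KL}(\mathbb Q,\mathbb P)$ is $(2\sigma_0^2)^{-1}$ times the $\mathbb Q$-expected sum, over all design points, of the squared differences between the two regression functions.

\begin{proof}[Proof of part (a)]
Take $T=K$, and let $\mathbb P$ use $F_{K+1}$. At stage $t$ the difference is $\sum_{u=t}^Kg_u$, so $\mathrm{KL}(\mathbb Q,\mathbb P)\le C\epsilon^2$ by \eqref{energy}. Under $\mathbb Q$, $\xi_K$ is independent of $(\hat\mu,y_K)$. Looking at a coordinate with $\alpha_k=\beta$, we get
\[
\mathbb Q\big(\|\hat\mu-y_{K+1}\|\le\epsilon\epsilon_Kn^{-\gamma_K(\beta-1)/\beta}\big)\le\epsilon .
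\]
By Pinsker's inequality the same event has $\mathbb P$-probability at most $C\epsilon$, which is below $1/2$ for small $\epsilon$.

For $M$, replace $g_K$ by $\epsilon_Kn^{-\gamma_K}\xi_{K,1}\chi((x-y_K)/H_K)$. The mode stays at $y_K$, the maximum becomes $F_K(y_K)+\epsilon_Kn^{-\gamma_K}\xi_{K,1}$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of part (b)]
Suppose that the set $\mathcal D$ of those $\alpha$ for which the assertion fails has positive outer measure.

\emph{Step 1: localization in $\alpha$.} Discard the $\alpha$ that lie on the boundary of $(2,q)^d$, have two equal coordinates, or satisfy $2(\beta-1)\gamma_t=1$ for some $1\le t\le K$. This is a relatively closed null set, because $(\beta-1)\gamma_t$ is continuous and strictly increasing in the direction $(1,\dots,1)$. The remaining open set contains a closed cube $\mathcal U$ such that $\mathcal D\cap\mathcal U$ has outer measure $2V>0$. On $\mathcal U$, $K_0$ equals a constant $T<K$ and the smallest coordinate is always the same one, say the first.

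Let $\alpha^\circ$ be the coordinatewise largest point of $\mathcal U$, and build the nested family for $\alpha^\circ$. From now on $\gamma_t$ and $\cR$ refer to $\alpha^\circ$. Since equality was excluded, \eqref{half} gives $\gamma_T<1/2$. Put $r=K-T$ and $\eta=(LL_{r+1}/n)^{1/2}$, so that $\rho_n(\alpha)=\eta^{1-1/\alpha_1}$ on $\mathcal U$.

Let $\mathcal D_n$ be the set of $\alpha\in\mathcal U$ with
\[
\sup_{f_0\in\cF_\alpha}P_0\big(\|\hat\mu-\mu_0\|>\epsilon\rho_n(\alpha)/8\big)<1/2 .
\]
Each point of $\mathcal D\cap\mathcal U$ belongs to $\mathcal D_n$ for all large $n$. Lebesgue outer measure is continuous from below, so $\mathcal D_n$ eventually has outer measure at least $V$. The slabs $\{\alpha\in\mathcal U:\eta^{1/\alpha_1}\le4^{-j}<4\eta^{1/\alpha_1}\}$, $j\in\mathbb N$, cover $\mathcal U$, and each has measure $O(1/L)$. Hence there are $N=\lfloor c_1L\rfloor$ values of $j$ whose slab contains a point $\alpha^{(j)}\in\mathcal D_n$. Here $c_1>0$ does not depend on $\epsilon$.

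\emph{Step 2: one alternative for each scale.} For these $j$ define
\[
G_j(x)=2\lambda_0\epsilon\eta\,z_1\chi(z),\qquad z=(x-y_T)\big/\big(4^{-j},\eta^{1/\alpha_2^\circ},\dots,\eta^{1/\alpha_d^\circ}\big).
\]
Since $\eta=o(n^{-\gamma_T})$ and $4^{-j}<4\eta^{1/\alpha_1^\circ}$, the support of $G_j$ lies in $y_T+\frac14\cR(\gamma_T)$. Summing a geometric series gives
\begin{equation}\label{sum}
\sum_jG_j(x)^2\le C\epsilon^2\eta^2\qquad\text{for all }x .
\end{equation}
Let $\Delta_j=\epsilon\eta4^j$. As $\Delta_j\le\epsilon4^{-j}$, \eqref{parab} shows that $y_T+\Delta_je_1$ is a stationary point of $F_T+G_j$. By \eqref{bump} and $\alpha^{(j)}\le\alpha^\circ$, this function belongs to $\cF_{\alpha^{(j)}}$ and the stationary point is its mode.

The balls of radius $\Delta_j/2$ around these modes are disjoint, and $\Delta_j/2>\epsilon\rho_n(\alpha^{(j)})/8$. Let $\hat\jmath$ label the ball that contains $\hat\mu$, if there is one. Draw $j$ uniformly from the $N$ values, and let $\mathbb P$ use $F_T+G_j$ in all stages. By the definition of $\mathcal D_n$,
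\begin{equation}\label{succ}
\mathbb P(\hat\jmath=j)\ge1/2 .
\end{equation}

\emph{Step 3: the scale cannot be identified.} Let $\mathbb Q$ use $F_t$ in the stages $t\le T$ and $F_T+G_j$ afterwards. By \eqref{miss} and \eqref{energy},
\[
\mathrm{KL}(\mathbb Q,\mathbb P)\le C\epsilon^2+Cn\eta^2\epsilon_{T-1}^{-d}n^{2\gamma_T-1}=C\epsilon^2+o(1).
\]
Under $\mathbb Q$, $j$ is independent of the $\xi_t$, the seed and the first $T$ stages. Condition on these, and subtract $F_T$ from the responses of the last $r$ stages. The $r$-fold iterated logarithm of $N$ is asymptotic to $L_{r+1}$. So by \eqref{sum}, Lemma \ref{lem:needle} applies with $b=C\epsilon^2$ and gives $\mathbb Q(\hat\jmath=j)\le C\epsilon^2+o(1)$. Pinsker's inequality now yields $\mathbb P(\hat\jmath=j)\le C\epsilon+o(1)$. For small $\epsilon$ this contradicts \eqref{succ}.
\end{proof}

\section{Appendix}
The first lemma is a tensor-product form of the interpolating wavelet expansion of \cite{Do}.

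\begin{lemma}\label{lem:basis}
We have $\theta_I(\psi_{I'})=1$ if $I=I'$, and $\theta_I(\psi_{I'})=0$ otherwise. If $\|f\|_\alpha\le R$, then $|\theta_I(f)|\lesssim1$, and $|\theta_I(f)|\lesssim h_{j_k}^{\alpha_k}$ for every $k$ with $j_k\ge1$. In particular, $|\theta_I(f)|\preceq\min_kh_{j_k}^{\alpha_k}$. The series $\sum_I\theta_I(f)\psi_I$ converges to $f$ in $C^2(\cX)$, and $\|f\|_{C^2(\cX)}\preceq1$.
\end{lemma}
\begin{proof}
In one dimension, let $\mathcal T_jg(x)=\sum_lg(c+lh_j)\phi((x-c)/h_j-l)$. This operator interpolates $g$ on the grid $c+h_j\mathbb Z$. The refinement equation gives $\mathcal T_j\mathcal T_{j-1}=\mathcal T_{j-1}$, so $(\mathcal T_j-\mathcal T_{j-1})g=\mathcal T_j(g-\mathcal T_{j-1}g)$. The function $g-\mathcal T_{j-1}g$ vanishes at the even nodes of level $j$ and equals $\Delta_{1,h_j}g$ at the odd ones.

Basis functions of level below $j$ are reproduced by $\mathcal T_{j-1}$, and those of level $j\ge1$ vanish on all coarser grids. This gives the first assertion. Taking tensor products, the partial sum over $\|\bm j\|_\infty\le m$ equals, on $\cX$, the tensor-product interpolant of $f$ with mesh $h_m$. It converges uniformly to $f$, because $f$ is Lipschitz and constants are reproduced.

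The operators $\Delta_{k,h}$ in different directions commute and are bounded in the supremum norm. Each annihilates polynomials in $x_k$ of degree less than $q$. Taylor's theorem in $x_k$ then gives the coefficient bounds; when $j_k=0$, use $h_0^{\alpha_k}\ge L^{-q}$. Level $\bm j$ thus contributes $\preceq2^{-(\beta-2)\|\bm j\|_\infty}$ to the $C^2(\cX)$-norm, and this is summable.
\end{proof}

The second lemma is a Gaussian counterpart of the lower bound for coin tossing in \cite{AAAK}. We give a direct proof.

\begin{lemma}\label{lem:needle}
Fix $r\ge1$ and $b>0$. Let $\ell_{r+1}=N$ and $\ell_t=\log\ell_{t+1}$ for $t\le r$. Suppose that $n\sum_{j=1}^NG_j(x)^2\le\sigma_0^2bN\ell_1$ for all $x$. Consider an $r$-stage procedure with $n$ points per stage and output $\hat\jmath$, and let $P_j$ be its law when the regression function is $G_j$. Then, for large $N$,
\[
\frac1N\sum_{j=1}^NP_j(\hat\jmath=j)\le2rb+r(1+2rb\ell_1)^{1/2}e^{-\ell_1/4}=2rb+o(1).
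\]
\end{lemma}
\begin{proof}
Let $P_*$ be the law under the zero function. Let $V_{t,j}$ be the sum of $G_j(X_i)^2/\sigma_0^2$ over stage $t$. Put $A_{t,j}=\{V_{t,j}>\ell_t/(2r)\}$ for $t\le r$, and $A_{r+1,j}=\{\hat\jmath=j\}$. The event $A_{t,j}$ is determined by the seed and the first $t-1$ stages. For every outcome, the fraction of $j$ for which it occurs is at most $2rb\ell_1/\ell_t$ if $t\le r$, and at most $1/\ell_{r+1}$ if $t=r+1$. With $E_{t,j}=\bigcap_{u\le t}A_{u,j}^c$,
\[
\{\hat\jmath=j\}\subset A_{1,j}\cup\bigcup_{t=1}^r(E_{t,j}\cap A_{t+1,j}).
\]
The average over $j$ of $P_j(A_{1,j})=P_*(A_{1,j})$ is at most $2rb$.

Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of the first $t$ stages under $G_j$ and $2G_j$, respectively, with respect to $P_*$. Then $\Lambda^2=\Lambda'\exp(\sum_{u\le t}V_{u,j})$. Hence $\mathrm E_*[\Lambda^2;E_{t,j}]\le e^{\ell_t/2}=\ell_{t+1}^{1/2}$. The Cauchy--Schwarz inequality gives
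\[
P_j(E_{t,j}\cap A_{t+1,j})\le\ell_{t+1}^{1/4}P_*(A_{t+1,j})^{1/2}.
\]
By Jensen's inequality, the average of the right side over $j$ is at most $(1+2rb\ell_1)^{1/2}\ell_{t+1}^{-1/4}$. Since $\ell_{t+1}\ge e^{\ell_1}$, summing over $t$ completes the proof.
\end{proof}

\end{document}
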